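# Memory Bounds, Tight up to Logarithms, for Solving Discounted Constrained Markov Decision Processes at All Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table learned for a constrained Markov decision process usually serves one initial state and one vector of thresholds. We determine how many bits it takes to serve all of them. Consider a discounted process with $n$ states and $J\ge2$ reward functions. For every initial state and every feasible threshold vector, the table must yield a policy that misses each threshold by at most $\varepsilon$. Fix $J$, the discount factor $\gamma$, and a number of actions that is at least $\lceil1/\gamma\rceil^J$, and let $n$ exceed a sufficiently large power of $1/\varepsilon$. Up to logarithmic factors, the smallest such table has $n\varepsilon^{-\beta}$ bits, where
$$\beta=\min\Big\{\frac{J-1}{2},\ \frac{J+2}{4},\ 2\Big\}.$$
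The lower bound allows history-dependent policies, and the upper bound is attained by stationary ones. Given a simulator, and allowing policies with memory, a table of this size can be learned within the same order of space from about $\varepsilon^{-2}$ samples per state-action pair. Computation time is not restricted.

## 1 Introduction

### 1.1 Motivation

With a single reward function, $Q$-learning condenses any amount of experience into one number per state-action pair. The resulting table tells the agent how to act from every state.

Gattami, Bai and Aggarwal (2019) sought the same for the constraints
$$\mathbf E\Big(\sum_{k=0}^\infty\gamma^k r^j(s_k,a_k)\Big)\ge b_j,\qquad j=1,\dots,J.\tag{1}$$
They observed that Lagrange duality leads to a $Q$-function with a continuous argument, the multiplier. To keep the table finite, they introduced Markov-Bandit games, in which an opponent selects one constraint, and proposed to learn $J$ numbers per state-action pair. As they note, their table depends on the initial state. It also depends on the thresholds, so each step of their bisection method is a new learning problem.

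This raises a question that does not depend on any update rule. How large must a table be if it is to solve (1) for all initial states and all thresholds? The following example shows why storing the Lagrangian values is not enough.

**Example 1 (Admission control).** A job of random type $u\in[0,1]$ arrives. Accepting it gives the two rewards $(1-u,-u)$, and rejecting it gives $(0,0)$. With multipliers $(x,1-x)$, the best policy accepts when $u\le x$, and the Lagrangian value is $F(x)=\mathbf E(x-u)_+$. The two expected rewards of this policy differ by $\mathbf{Pr}(u\le x)$. Now move probability mass $\sqrt\varepsilon$ across $x$ by a distance $\sqrt\varepsilon$. The function $F$ changes by at most $\varepsilon$ everywhere, but the expected rewards change by order $\sqrt\varepsilon$. An agent that knows only $F$, to accuracy $\varepsilon$, cannot tell whether its policy meets the constraints.

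### 1.2 Previous Work

Altman (1999) treats constrained Markov decision processes (MDPs) with a known model. Vaswani, Yang and Szepesvári (2022) give nearly optimal sample bounds for a fixed threshold, and Miryoosefi and Jin (2022) treat constraints through reward-free exploration. Wang (2026) determines, up to logarithms, how many samples are needed to serve all weighted sums of the rewards from all initial states, and explicitly leaves storage aside.

There are two established ways to keep what has been learned. One is to keep an empirical model, at about $\varepsilon^{-2}$ transitions per state-action pair. The other is to keep a set of return vectors at each state (White, 1982; Barrett and Narayanan, 2008; Mandow et al., 2020). By the theorems of Dudley (1974) and Bronshtein and Ivanov (1975), about $\varepsilon^{-(J-1)/2}$ vectors describe a convex set of returns. The policies built from such sets are in general not stationary.

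The closest lower bound we know is that of Li, Lin and Woodruff (2023). They show that storing the support function of a zonotope in $\mathbb R^J$ takes about $\varepsilon^{-2(J-1)/(J+2)}$ bits; see Siegel (2023) for the corresponding approximation theorem. That result concerns reporting a number. A table of policies is free to return any of the many policies that meet the thresholds, and our lower bound has to account for this freedom.

We borrow several tools. Our covering lemma is a relative of the cap coverings of Arya, da Fonseca and Mount (2017), and we prove it with the log-Laplace transform studied by Bubeck and Eldan (2015). The lower bound uses the Radon representation of a smooth function as an average of kinks (Ongie et al., 2020; Mao, Siegel and Xu, 2024). From Gattami et al. we take the formulation, and we do not use their convergence theorems.

### 1.3 Contributions

We find the optimal table size $n\varepsilon^{-\beta}$ up to logarithmic factors. The result holds for fixed $J$ and $\gamma$, a fixed number of actions that is at least $\lceil1/\gamma\rceil^J$, and $n$ at least a large power of $1/\varepsilon$.

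| Number of objectives $J$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Exponent $\beta$ | $1/2$ | $1$ | $3/2$ | $7/4$ | $2$ |

In this regime:

- A table with $J$ entries of polylogarithmic length per state-action pair cannot serve all thresholds, even for $J=2$.
- For $J=5$, both established representations are polynomially larger than necessary.
- For $J\ge6$, no representation is smaller than the raw samples by more than logarithmic factors. Model-free learning then has no polynomial advantage in memory.
- Requiring stationary policies does not change the exponent.
- For $J\ge4$, deciding approximately which thresholds are feasible takes polynomially fewer bits than meeting them.

We also give a learning algorithm that attains this memory with about $\varepsilon^{-2}$ simulator calls per state-action pair. Its policies are not stationary.

### 1.4 Notation

| Symbol | Meaning |
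|---|---|
| $d$, $H$ | $d=J-1$ and $H=1/(1-\gamma)$. |
| $X$ | The simplex $\{x\in\mathbb R^d:x\ge0,\ \sum_jx_j\le1\}$ of multipliers. |
| $w[x]$ | For $w\in\mathbb R^J$, the affine function $\sum_{j\le d}x_jw_j+(1-\sum_{j\le d}x_j)w_J$ of $x\in\mathbb R^d$. |
| $\partial_jw$ | Its slope $w_j-w_J$ along the unit vector $e_j$. |
| $\lVert\cdot\rVert$, $\lvert\cdot\rvert$ | The maximum norm and the Euclidean norm. |
| $C$, $c$ | Positive constants that depend only on $J$ and $\gamma$ and may change between uses. |
| $a\lesssim b$, $a=\tilde O(b)$ | $a\le Cb\log^C(nm/\varepsilon)$, with $n$ states and $m$ actions. |

Vector inequalities, and the addition of a scalar to a vector, are coordinatewise.

### 1.5 Outline

Section 2 defines tables and their accuracy. Section 3 states the results for Markov-Bandit games, and Section 4 applies them to constrained MDPs. Section 5 concludes. The longer proofs are in the Appendix.

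## 2 Problem Formulation

Consider an MDP with a set $S$ of $n$ states, a set $A$ of $m$ actions, transition probabilities $P(s,a,s')$, and a discount factor $\gamma\in(0,1)$. Throughout, $J\ge2$ and $0<\varepsilon\le1/4$.

**Assumption 1.** The reward vector $r=(r^1,\dots,r^J)$ takes values in $[-1,1]^J$.

Policies may be randomized and history-dependent. A policy is *stationary* if its action distribution depends only on the current state. Let $V^\pi(s)\in\mathbb R^J$ be the vector of expected discounted rewards of $\pi$ from $s$. The Markov-Bandit game with initial state $s$ and thresholds $b\in\mathbb R^J$ has the value
$$v(s,b)=\max_\pi\min_j\big(V_j^\pi(s)-b_j\big).$$
Thus (1) is feasible if and only if $v(s,b)\ge0$.

The set $K(s)$ of all vectors $V^\pi(s)$ is a polytope in $[-H,H]^J$ (Altman, 1999). For $x\in\mathbb R^d$, define
$$F_s(x)=\max_{w\in K(s)}w[x],\qquad Q_x(s,a)=r(s,a)[x]+\gamma\sum_{s'}P(s,a,s')F_{s'}(x).$$
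These are the optimal value function and $Q$-function for the scalar reward $r[x]$. They are convex and $C$-Lipschitz in $x$. The minimax theorem gives
$$v(s,b)=\min_{x\in X}\big(F_s(x)-b[x]\big).\tag{2}$$

**Definition 1 (Table).** A *decoder* maps a string of $B$ bits, a state $s$ and a vector $b$ to a policy $\pi$. It may depend on $n,m,J,\gamma,\varepsilon$, but it has no access to the MDP. The string is called a *table*. For a given MDP, the table is

- *$\varepsilon$-optimal* if $\min_j(V_j^\pi(s)-b_j)\ge v(s,b)-\varepsilon$ for all $(s,b)$;
- *$\varepsilon$-feasible* if $V^\pi(s)\ge b-\varepsilon$ for all $(s,b)$ with $v(s,b)\ge0$.

Every $\varepsilon$-optimal table is $\varepsilon$-feasible. We place no limit on the time spent building or decoding a table.

**Definition 2 (Learner).** A *learner* calls a simulator that, given $(s,a)$, returns $r(s,a)$ and an independent next state. Its *memory* is the largest number of bits it keeps between calls or at the end. Its final memory content is its table.

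## 3 Tables for Zero-Sum Markov-Bandit Games

Recall that $\beta=\min\{(J-1)/2,\ (J+2)/4,\ 2\}$.

### 3.1 Upper and Lower Bounds

**Theorem 1.** *There is a decoder, returning only stationary policies, for which every MDP satisfying Assumption 1 has an $\varepsilon$-optimal table of $\tilde O(nm\varepsilon^{-\beta})$ bits. More precisely, the table determines a finite set $\Pi$ of stationary policies and vectors $\underline V^\pi(s)\le V^\pi(s)$ such that*
$$\max_{\pi\in\Pi}\min_j\big(\underline V_j^\pi(s)-b_j\big)\ge v(s,b)-\varepsilon\qquad\text{for all }(s,b).\tag{3}$$

The proof mixes, state by state, policies that are greedy for nearby multipliers. Such a mixture can reach states that none of its components visits, so its near-optimality requires an argument. Its return is nearly a polynomial of logarithmic degree in the mixing weights, which makes it cheap to store. For $J=5$ we store these polynomials only where the Lagrangian value bends sharply, and elsewhere we use samples with stored corrections.

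**Theorem 2.** *There are constants $C$ and $\varepsilon_0>0$, depending only on $J$ and $\gamma$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-C}$ and $m\ge\lceil1/\gamma\rceil^J$. If a decoder admits an $\varepsilon$-feasible table of $B$ bits for every MDP satisfying Assumption 1, then*
$$B\ge\frac{n\,\varepsilon^{-\beta}}{\log^C(1/\varepsilon)}.$$
*This holds even if the decoder knows the rewards and only MDPs whose transition probabilities are all positive are considered.*

In particular, the bound holds for unichain processes. It also applies to the memory of a learner, whatever the number of samples.

The first step of the proof of Theorem 1 is to store the Lagrangian $Q$-function. The following bound suffices for that purpose.

**Proposition 1.** *Let $\alpha=1/2$ for $J=2$ and $\alpha=2(J-1)/(J+1)$ for $J\ge3$. Under Assumption 1, $\tilde O(nm\varepsilon^{-\alpha})$ bits determine $Q_x(s,a)$ to within $\varepsilon$ for all $x\in X$ and all $(s,a)$.*

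By (2), these bits also determine every game value $v(s,b)$ to within $\varepsilon$. We have $\alpha\le\beta$, with strict inequality for $J\ge4$. Hence, for $J\ge4$ and fixed $m$ in the regime of Theorem 2, playing the games takes polynomially more bits than knowing their values.

### 3.2 Learning the Table

**Theorem 3.** *Under Assumption 1, there is a learner that makes $\tilde O(nm\varepsilon^{-2})$ simulator calls, has memory $\tilde O(nm\varepsilon^{-\beta}+\varepsilon^{-2})$, and produces an $\varepsilon$-optimal table with probability at least $1-\varepsilon$. Its decoder returns history-dependent policies.*

For fixed $m$, this memory matches Theorem 2 up to logarithms. The number of calls has the order already needed to estimate the $Q$-function of a single reward (Azar, Munos and Kappen, 2013).

## 4 Tables for Constrained Markov Decision Processes

Consider the optimization problem
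$$\max_\pi V_1^\pi(s)\qquad\text{subject to}\quad V_j^\pi(s)\ge b_j,\quad j=2,\dots,J.\tag{4}$$
A policy *solves (4) within $\varepsilon$* if it falls short of the optimal value, and of each threshold, by at most $\varepsilon$.

**Theorem 4.** *Fix $J$, $\gamma$ and $m\ge\lceil1/\gamma\rceil^J$, and let $\varepsilon$ and $n$ be as in Theorem 2. Consider tables that yield a solution of (4) within $\varepsilon$ for every $(s,b_2,\dots,b_J)$ for which (4) is feasible. Over MDPs satisfying Assumption 1, their optimal worst-case size is $n\varepsilon^{-\beta}$ bits, up to a factor polylogarithmic in $n/\varepsilon$. This holds whether or not the policies must be stationary.*

*Proof.* Take the table of Theorem 1. Among the $\pi\in\Pi$ with $\underline V_j^\pi(s)\ge b_j-\varepsilon$ for $j\ge2$, return one that maximizes $\underline V_1^\pi(s)$. Let $b_1$ be the optimal value of (4). Then $v(s,b)\ge0$, so (3) provides a candidate with $\underline V^\pi(s)\ge b-\varepsilon$. The returned policy therefore solves (4) within $\varepsilon$.

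Conversely, if $v(s,b)\ge0$, then (4) is feasible and its value is at least $b_1$. Any table that solves (4) within $\varepsilon$ is thus $\varepsilon$-feasible, and Theorem 2 applies. ∎

## 5 Conclusions

We determined, up to logarithms, the memory needed to act in a discounted constrained MDP for all initial states and thresholds. The result holds for fixed $J$ and $\gamma$, a large enough fixed number of actions, and sufficiently many states. The exponent grows with the number of objectives and reaches that of the raw samples at six.

We have not optimized the dependence on $J$ and $\gamma$, and we have not treated running time or average rewards. The exponent for fewer than $\lceil1/\gamma\rceil^J$ actions is not determined here. For $J\le5$, it would also be interesting to know whether the learner of Theorem 3 can be made to return stationary policies.

## Appendix A. Proof of Proposition 1

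The following conventions apply to all the upper bounds.

- It is enough to obtain error $\tilde O(\varepsilon)$. Dividing $\varepsilon$ by a polylogarithmic factor then gives error $\varepsilon$.
- $\Lambda$ is a fixed $\varepsilon$-net of $X$ with $O(\varepsilon^{-d})$ points.
- $T=\lceil H\log(H/\varepsilon)\rceil$, so that $\gamma^TH\le\varepsilon$.
- Every table contains the rewards to within $\varepsilon$.
- We write $z=(s,a)$ and $Pf(z)=\sum_{s'}P(z,s')f(s')$.

Let $d=1$. The function $x\mapsto Q_x(z)$ is convex and Lipschitz. Cut $[0,1]$ into $O(\varepsilon^{-1/2})$ intervals of length at most $\sqrt\varepsilon$, inside each of which the slope varies by at most $\sqrt\varepsilon$. Linear interpolation has error $O(\varepsilon)$, and we store the rounded nodes and values.

Let $d\ge2$. Put $h=\varepsilon^{2/(d+2)}$ and $N=\lceil h^{-d}\rceil=\lceil\varepsilon^{-\alpha}\rceil$. Draw $N$ next states for each pair, let $\hat P$ be the empirical kernel, and set
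$$\delta_x(z)=\sum_{s'}(P-\hat P)(z,s')F_{s'}(x).$$
Store the samples, and store $\delta_{x'}(z)$ to within $\varepsilon$ for $x'$ in an $h$-net of $X$ with $O(N)$ points.

For $x\in\Lambda$, let $x'$ be the nearest point of this net. Then $|F_{s'}(x)-F_{s'}(x')|\le Ch$. By Hoeffding's inequality and a union bound, some outcome of the sampling satisfies
$$|\delta_x(z)-\delta_{x'}(z)|\lesssim h/\sqrt N\le\varepsilon$$
for all $x\in\Lambda$ and all $z$. Now $Q_x$ is the optimal $Q$-function for the kernel $\hat P$ and the reward $r[x]+\gamma\delta_x$. The decoder knows this reward to within $\tilde O(\varepsilon)$, and hence also $Q_x$. Lipschitz continuity extends the result from $\Lambda$ to $X$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Three geometric lemmas

Let $K\subset[-H,H]^J$ be nonempty, compact and convex, and let $F(x)=\max_{w\in K}w[x]$. The *loss* of $w\in K$ at $x$ is $\ell_x(w)=F(x)-w[x]$. Put
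$$\Delta_uF(x)=F(x+u)+F(x-u)-2F(x),\qquad\Gamma_tF(x)=\sum_{j\le d}\Delta_{te_j}F(x).$$
As a function of $u$, $\Delta_uF(x)$ is nonnegative and convex, and it vanishes at $0$.

**Lemma 1.** *Let $w,w'\in K$, $x\in X$, $u\in\mathbb R^d$ and $0<t\le1$. Then*

*(i) $\ell_x(w)\le2\ell_{x+u}(w)+\Delta_{2u}F(x)$;*

*(ii) $\|w-w'\|\le(C/t)\big(\Gamma_tF(x)+\ell_x(w)+\ell_x(w')\big)$.*

*Proof.* Since $w[x]=2w[x+u]-w[x+2u]$,
$$\ell_x(w)\le2\ell_{x+u}(w)+F(x)-2F(x+u)+F(x+2u).$$
Convexity gives $3F(x)\le2F(x+u)+F(x-2u)$, and (i) follows.

The inequalities $w[x\pm te_j]+w'[x\mp te_j]\le F(x+te_j)+F(x-te_j)$ give
$$t\,|\partial_jw-\partial_jw'|\le\Delta_{te_j}F(x)+\ell_x(w)+\ell_x(w').$$
Also $|w[x]-w'[x]|\le\ell_x(w)+\ell_x(w')$. These bounds on the slopes and on one value prove (ii). ∎

**Lemma 2.** *Let $\varepsilon\le\tau\le1$ and $0<\rho\le1$. There are a finite set $Y\subset X$ and open ellipsoids $E_y$, centered at the origin, such that the cells $y+\rho E_y$, $y\in Y$, have the following properties.*

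*(a) The cells cover $X$. Each meets at most $\kappa$ cells, itself included, where $\kappa$ depends only on $d$.*

*(b) If $x\in y+\rho E_y$ and $u\in E_y$, then $\Delta_uF(x)\lesssim\tau$.*

*(c) Given $\eta>0$, call a cell thick if $E_y$ contains the closed ball of radius $\tau/\eta$, and thin otherwise. There are at most $C\rho^{-d}\tau^{-(d-1)/2}/\eta$ thin cells. If $\eta\le\sqrt\tau$, all cells are thin.*

*Proof.* Define
$$\Psi(x)=\log\int_{K+[-\tau,\tau]^J}e^{w[x]/\tau}\,dw,\qquad G(x)=\Psi(x)+\frac{|x|^2}{2\tau}.$$
The domain of integration has bounded volume and contains a cube of side $2\tau$ around each point of $K$. Hence, on the box $U=[-2,2]^d$,
$$|\tau\Psi-F|\le C\tau\log(2/\tau),\qquad|\nabla G|\le C/\tau,\qquad I/\tau\preceq\nabla^2G\preceq CI/\tau^2.$$

The second and third derivatives of $\Psi$ in a given direction are central moments of a log-concave random variable. A centered log-concave variable $Z$ satisfies $|\mathbf EZ^3|\le2(\mathbf EZ^2)^{3/2}$ (Bubeck and Eldan, 2015). Thus $G$ is self-concordant. Write $|u|_x^2=u^\top\nabla^2G(x)u$. The basic estimate for self-concordant functions (Nesterov and Nemirovskii, 1994, Theorem 2.1.1) gives
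$$\tfrac14\nabla^2G(x)\preceq\nabla^2G(x+u)\preceq4\nabla^2G(x)\qquad\text{if }|u|_x\le\tfrac12.\tag{5}$$
Let $E_y=\{u:|u|_y<1/4\}$ and $B_y=y+(\rho/5)E_y$. Choose a maximal $Y\subset X$ for which the sets $B_y$ are disjoint. It is finite, since each $B_y$ contains a ball of radius $c\rho\tau$.

(a) For $x\in X$, the set $B_x$ meets some $B_y$ with $y\in Y$. By (5), the norms at $x$ and $y$ agree within a factor 4. Hence $|x-y|_y<\rho/20+4\rho/20=\rho/4$, and $x$ is covered. If the cells of $y$ and $y'$ meet, their norms again agree within a factor 4. Then $B_{y'}$ lies in $y+C\rho E_y$ and fills a constant fraction of its volume. Disjointness bounds the number of such $y'$.

(b) The segment from $x-u$ to $x+u$ lies in $y+2E_y\subset U$. By (5), $\Delta_u\Psi(x)\le4|u|_y^2\le1$. Now use the bound on $|\tau\Psi-F|$.

(c) The map $\nabla G$ is injective and bounded by $C/\tau$ on $U$. A change of variables and an integration along coordinate lines give, respectively,
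$$\int_U\det\nabla^2G\le C\tau^{-d},\qquad\int_U\operatorname{tr}\nabla^2G\le C\tau^{-1}.$$
By the Cauchy–Schwarz inequality,
$$\int_U\big(\det\nabla^2G\cdot\operatorname{tr}\nabla^2G\big)^{1/2}\le C\tau^{-(d+1)/2}.$$
A thin cell has $\operatorname{tr}\nabla^2G(y)\ge\eta^2/(16\tau^2)$. The volume of $B_y$ is $c\rho^d(\det\nabla^2G(y))^{-1/2}$. By (5), $B_y$ therefore contributes at least $c\rho^d\eta/\tau$ to the last integral, which proves the count. Finally, $E_y$ lies in the ball of radius $\sqrt\tau/4$, which proves the last claim. ∎

For $d\le4$, we fix from now on
$$\eta=\varepsilon^{1/2}\ \text{ if }d\le3,\qquad\eta=\varepsilon^{1/4}\ \text{ if }d=4.$$
In both cases $\varepsilon^{-(d-1)/2}/\eta=\varepsilon^{-\beta}$.

Let $p$ be a distribution on $S$, and let $K_i\subset[-H,H]^J$, $i\in S$, be nonempty compact convex sets. Take $K=\sum_ip_iK_i$, so that $F$ is the $p$-average of the corresponding functions of the $K_i$. A *selection* $w$ chooses one point $w(i)\in K_i$ for each $i$. Its loss is the $p$-average of the losses, which equals the loss of $\sum_ip_iw(i)$ in $K$. The distance between selections is
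$$D(w,w')=\sum_ip_i\|w(i)-w'(i)\|.$$
By averaging, Lemma 1(ii) holds for selections, with $D$ on the left.

**Lemma 3.** *Let $d\le4$. For each $y\in\Lambda$, let $w^y$ be a selection with $\ell_y(w^y)\lesssim\varepsilon$. There is a set $R\subset\Lambda$ with $|R|\lesssim\varepsilon^{-\beta}$ such that, for every $x\in X$, some $y\in R$ satisfies one of the following:*

*(A) $\ell_x(w^y)\lesssim\varepsilon$;*

*(B) $D(w,w^y)\lesssim\eta\,(1+\ell_x(w)/\varepsilon)$ for every selection $w$.*

*For $d\le3$, (A) can always be achieved. In either case, every selection $w$ satisfies*
$$D(w,w^y)\lesssim\eta+\frac\eta\varepsilon\big(\ell_x(w)+\Gamma_{\varepsilon/\eta}F(x)\big).\tag{6}$$

*Proof.* Apply Lemma 2 with $\rho=1/2$ at the levels $\tau=\varepsilon,2\varepsilon,4\varepsilon,\dots$, stopping at the first $\tau\ge\eta^2$. Let $R$ consist of the centers of all thin cells, rounded to $\Lambda$. Lemma 2(c) gives the bound on $|R|$.

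Given $x$, let $\tau$ be the first level at which $x$ lies in a thin cell. It exists because all cells of the last level are thin. Let $y$ be the rounded center of that cell. Rounding changes losses by $O(\varepsilon)$, so Lemmas 1(i) and 2(b) give $\ell_x(w^y)\lesssim\tau$.

If $\tau=\varepsilon$, which is the only level when $d\le3$, this is (A). Lemma 1(ii) with $t=\varepsilon/\eta$ then gives (6).

Otherwise $x$ lies in a thick cell at level $\tau/2$, so $\Gamma_tF(x)\lesssim\tau$ for $t=\tau/(2\eta)\le1$. Lemma 1(ii) gives $D(w,w^y)\lesssim(\eta/\tau)(\tau+\ell_x(w))$. This implies (B) and (6). ∎

### B.2 A small family of stationary policies

Losses of vectors in $K(s)$ are taken with respect to $F_s$.

**Lemma 4.** *Run a policy $\pi$ from $s_0=s$, fix $x\in X$, and let*
$$g_k=\gamma^k\,\mathbf E\big(F_{s_k}(x)-Q_x(s_k,a_k)\big)\ge0.$$
*Then $\sum_kg_k=\ell_x(V^\pi(s))$, and for all $k$ and $u$,*
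$$\gamma^k\,\mathbf E\,\Delta_uF_{s_k}(x)\le\Delta_uF_s(x)+2\sum_{l<k}g_l.\tag{7}$$

*Proof.* Let $w_k$ be the expected discounted reward vector of the first $k$ steps. Telescoping gives
$$F_s(x)=w_k[x]+\gamma^k\mathbf EF_{s_k}(x)+\sum_{l<k}g_l.$$
Letting $k\to\infty$ proves the first claim. Following $\pi$ for $k$ steps and then playing optimally for $r[x\pm u]$ shows that
$$F_s(x\pm u)\ge w_k[x\pm u]+\gamma^k\mathbf EF_{s_k}(x\pm u).$$
Add these two inequalities and subtract twice the identity. ∎

Store the table of Proposition 1, which is allowed since $\alpha\le\beta$. For $y\in\Lambda$, let $\pi_y$ be a deterministic stationary policy that is greedy for the stored approximation of $Q_y$. For other $y\in X$, let $\pi_y$ be the policy of the nearest point of $\Lambda$. Then
$$Q_y(s,\pi_y(s))\ge F_s(y)-C\varepsilon\qquad\text{for all }s.\tag{8}$$
By Lemma 4, $\ell_y(V^{\pi_y}(s))\le C\varepsilon$ for all $s$.

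The *mixture* $\sum_i\theta_i\pi_{y_i}$ is the stationary policy that follows $\pi_{y_i}$ with probability $\theta_i$, independently at each step. Let $\Pi$ consist of all mixtures of at most $\kappa$ policies $\pi_y$ whose weights are multiples of $1/\lceil1/\varepsilon\rceil$. The decoder knows $\Pi$, and $|\Pi|\le\varepsilon^{-C}$.

For each state $s$, apply Lemma 2 to $K(s)$ with $\tau=\varepsilon$ and $\rho=1/(4\kappa T)$. We call the resulting cells the *cells of $s$*.

**Lemma 5.** *For every $(s,b)$ there are $x\in X$ and $\pi\in\Pi$ such that $\pi$ mixes only the policies of the centers of those cells of $s$ that contain $x$, and*
$$\ell_x(V^\pi(s))\lesssim\varepsilon,\qquad\min_j\big(V_j^\pi(s)-b_j\big)\ge v(s,b)-\tilde O(\varepsilon).$$

*Proof.* Fix any $x\in X$, and let $y_i$ be the at most $\kappa$ centers of cells containing it. We first show that every mixture of the $\pi_{y_i}$ has loss $\tilde O(\varepsilon)$ at $x$.

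Put $u_i=(y_i-x)/\rho\in E_{y_i}$, so that $\Delta_{u_i}F_s(x)\lesssim\varepsilon$. At a state $s'$, let $w$ be the return of playing $a=\pi_{y_i}(s')$ and then playing optimally for $r[y_i]$. By (8), $\ell_{y_i}(w)\le C\varepsilon$. Also $Q_x(s',a)\ge w[x]$. Lemma 1(i) and the convexity of $\Delta_u$ in $u$ give
$$F_{s'}(x)-Q_x(s',a)\le C\varepsilon+\Delta_{2\rho u_i}F_{s'}(x)\le C\varepsilon+2\rho\,\Delta_{u_i}F_{s'}(x).$$
Bound the last term by its sum over $i$, take expectations, and apply (7). This yields
$$g_k\le\tilde O(\varepsilon)+4\kappa\rho\sum_{l<k}g_l=\tilde O(\varepsilon)+\frac1T\sum_{l<k}g_l.$$
Hence $\sum_{k<T}g_k\le(1+1/T)^T\,T\,\tilde O(\varepsilon)\lesssim\varepsilon$. The remaining terms sum to at most $2H\gamma^T\le2\varepsilon$. This proves the claim about the loss.

Now take a continuous partition of unity $\theta_y(x)$ on $X$, with $\theta_y$ vanishing outside the cell of $y$. Put $\pi^x=\sum_y\theta_y(x)\pi_y$. The vector $V^{\pi^x}(s)$ is continuous in $x$. By Kakutani's theorem, the correspondence
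$$x\mapsto\operatorname*{arg\,min}_{x'\in X}\,\big(V^{\pi^x}(s)-b\big)[x']$$
has a fixed point $x$. At this point, using (2),
$$\min_j\big(V_j^{\pi^x}(s)-b_j\big)=\big(V^{\pi^x}(s)-b\big)[x]\ge F_s(x)-b[x]-\tilde O(\varepsilon)\ge v(s,b)-\tilde O(\varepsilon).$$
Rounding the weights, without enlarging their support, changes the return by $O(\varepsilon)$ and gives a member of $\Pi$. ∎

### B.3 Storing the returns

It remains to provide lower bounds $\underline V^\pi(s)$ that are valid for all $\pi\in\Pi$ and accurate to $\tilde O(\varepsilon)$ for the policy of Lemma 5. The decoder then returns a maximizer in (3). It uses the coordinatewise best bound available, and $-H$ when there is no other.

We use the following consequence of the Bellman equation. For any kernel $\hat P$ and stationary $\pi$,
$$V^\pi\text{ is the return of }\pi\text{ for the kernel }\hat P\text{ and the reward }r+\gamma(P-\hat P)V^\pi.\tag{9}$$

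**Case $d\ge5$.** Store $\lceil\varepsilon^{-2}\rceil$ fresh samples per pair. Since $\Pi$ is already fixed, Hoeffding's inequality gives an outcome with $\|(P-\hat P)V^\pi(z)\|\lesssim\varepsilon$ for all $\pi\in\Pi$ and all $z$. By (9), the empirical returns are accurate to $\tilde O(\varepsilon)$. Subtract this error bound from them.

**Thin cells, $d\le4$.** For each thin cell of $s$, store the rounded centers $y_i$ of the at most $\kappa$ cells that meet it. The $T$-step return of $\sum_i\theta_i\pi_{y_i}$ from $s$ is a polynomial in $\theta$ of degree at most $T$. It has at most $(T+1)^\kappa$ coefficients, each of norm at most $\kappa^T$. Thus $\tilde O(1)$ bits determine the returns of all these mixtures to within $O(\varepsilon)$, and we again subtract the error bound.

Each state has $\tilde O(\varepsilon^{-\beta})$ thin cells. The stored mixtures include the policy of Lemma 5 whenever $x$ lies in a thin cell. For $d\le3$ all cells are thin, so that case is complete.

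**Thick cells, $d=4$.** For each pair $z$, apply Lemma 3 with $p=P(z,\cdot)$, $K_i=K(i)$ and $w^y=V^{\pi_y}$. Denote the resulting set by $R_z$ and the distance by $D_z$. Put
$$D_z^\pi=\min_{y\in R_z}D_z(V^\pi,V^{\pi_y}).$$
Store $N=\lceil\eta/\varepsilon^2\rceil=\lceil\varepsilon^{-7/4}\rceil$ fresh samples per pair. For each $y\in R_z$, also store the vector $(P-\hat P)V^{\pi_y}(z)$ to within $\varepsilon$. This takes $\tilde O(nm\varepsilon^{-7/4})$ bits.

By a union bound, the samples can be chosen so that the following hold for all $\pi\in\Pi$, all $z$ and all $y\in R_z$.

1. The distance $D_z(V^\pi,V^{\pi_y})$ is within $\tilde O(\eta)$ of the same expression computed in the empirical MDP. This follows from Hoeffding's inequality, (9), and $N^{-1/2}\le\eta$.

2. By Bernstein's inequality,
$$\|(P-\hat P)(V^\pi-V^{\pi_y})(z)\|\lesssim\sqrt{\frac{D_z(V^\pi,V^{\pi_y})}{N}}+\frac1N\lesssim\varepsilon\Big(1+\frac{D_z(V^\pi,V^{\pi_y})}{\eta}\Big).$$

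3. For the bounded scalar reward $z\mapsto D_z^\pi$, the returns of $\pi$ under $P$ and $\hat P$ differ by $\tilde O(\eta)$. This reward does not depend on the fresh samples, so Hoeffding's inequality and (9) apply to its value function.

For each $\pi$ and $z$, the decoder picks the $y\in R_z$ with the least empirical distance and reads the stored vector. By items 1 and 2, it obtains $(P-\hat P)V^\pi(z)$ with a known error bound of size $\tilde O(\varepsilon(1+D_z^\pi/\eta))$. It substitutes the resulting lower bound on the reward into (9), and calls the return $\underline V^\pi$. Then $\underline V^\pi\le V^\pi$, and item 3 gives
$$\|V^\pi(s)-\underline V^\pi(s)\|\lesssim\varepsilon+\frac\varepsilon\eta\,\mathbf E\sum_k\gamma^kD^\pi_{(s_k,a_k)},\tag{10}$$
where the expectation is under $\pi$ and the true kernel.

Let $x$ and $\pi$ be as in Lemma 5, with $x$ in a thick cell of $s$. Then $\Gamma_{\varepsilon/\eta}F_s(x)\lesssim\varepsilon$ by Lemma 2(b). Lemma 4 gives, for every $k$,
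$$\gamma^k\mathbf E\,\Gamma_{\varepsilon/\eta}F_{s_k}(x)\lesssim\varepsilon,\qquad\gamma^k\mathbf E\,\ell_x(V^\pi(s_k))=\sum_{l\ge k}g_l\lesssim\varepsilon.$$
Insert these bounds, at time $k+1$, into (6) with $w=V^\pi$. We get $\gamma^k\mathbf ED^\pi_{(s_k,a_k)}\lesssim\eta$. The terms with $k<T$ therefore sum to $\tilde O(\eta)$. The others sum to $O(\varepsilon)$, because $D_z^\pi\le2H$. The right side of (10) is thus $\tilde O(\varepsilon)$, as required. ∎

## Appendix C. Proof of Theorem 2

In this appendix $L=\log(1/\varepsilon)$, and $\varepsilon$ is sufficiently small. We hide about $\varepsilon^{-\beta}$ signs in the transition probabilities of each of half the states. The signs change the Lagrangian value by $O(\varepsilon)$, while each of them changes one of its slopes by $L\varepsilon$. We then show that a table that meets the thresholds must reveal a constant fraction of this information.

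### C.1 Bumps as averages of kinks

Fix a smooth function $\psi$ on $\mathbb R^d$, supported in $|y|<1/2$, with $\psi(y)=y_d$ for $|y|\le1/4$. For $0<h\le1/4$, let $y^l$ enumerate the points of $h\mathbb Z^d$ with norm at most $1/2$, and put
$$\psi_l(y)=h\,\psi\big((y-y^l)/h\big).$$
These functions have disjoint supports inside $|y|<3/4$. Let $o=(\theta,t)$ be uniform on $\mathbb S^{d-1}\times[-2,2]$, and write $\lambda_o(y)=\theta\cdot y-t$.

**Lemma 6.** *There are functions $\varrho_l(o)$ with $\mathbf E\varrho_l=0$ and $\mathbf E[\varrho_l(o)\lambda_o(y)_+]=\psi_l(y)$ for $|y|\le1$. For all real vectors $\xi$ and all $o$, they satisfy*
$$\mathbf E\Big(\sum_l\xi_l\varrho_l\Big)^2\le\frac{C|\xi|^2}{h},\qquad\sum_l\varrho_l(o)^2\le Ch^{-(d+1)}.$$

*Proof.* For a smooth, compactly supported real function $g$, Fourier inversion in polar coordinates gives
$$g(y)=\mathbf E_\theta\,G_\theta(\theta\cdot y),\qquad G_\theta(t)=c_d\int_{\mathbb R}|\omega|^{d-1}\hat g(\omega\theta)e^{i\omega t}\,d\omega,$$
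and $G_\theta$ is real. Fix a smooth $\zeta$ that equals 1 on $[-1,1]$ and is supported in $(-2,2)$. Put $\varrho(\theta,t)=4(\zeta G_\theta)''(t)$, which is linear in $g$. Integration by parts gives $\mathbf E\varrho=0$ and $\mathbf E[\varrho\,\lambda_o(y)_+]=g(y)$ for $|y|\le1$. Let $\varrho_l$ correspond to $g=\psi_l$.

For $g=\sum_l\xi_l\psi_l$, Plancherel's theorem and polar coordinates give
$$\mathbf E\varrho^2\le C\int_{\mathbb R^d}(1+|\omega|^4)|\omega|^{d-1}|\hat g|^2\le Ch^{-(d+3)}\int_{\mathbb R^d}\big(|g|^2+h^{2(d+3)}|\nabla^{d+3}g|^2\big).$$
The supports are disjoint, so the last integral is at most $Ch^{d+2}|\xi|^2$. This proves the first bound.

For $g=\psi$, one integration by parts in $\omega$ shows that $G_\theta$ and its first two derivatives are bounded by $C/(1+|t|)$, uniformly in $\theta$. Scaling and translating give
$$|\varrho_l(\theta,t)|\le\frac{C}{h\,(1+|t-\theta\cdot y^l|/h)}.$$
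A slab of width $h$ contains at most $Ch^{-(d-1)}$ of the points $y^l$. Summing the squares over parallel slabs proves the second bound. ∎

### C.2 A family of convex functions

Choose $h$ and an integer $M$ as follows.

| | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $h$ | $L^2\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ | $1/4$ |
| $M$ | $1$ | $\lfloor\varepsilon^{-3/4}L^{-4}\rfloor$ | $\lfloor\varepsilon^{-2}L^{-d}\rfloor$ |

Put $\sigma=L\sqrt\varepsilon/h$. In all cases,
$$\sqrt\varepsilon\le\sigma\le1/L,\qquad M\varepsilon^2h^{-(d+1)}\le CL^{-4}.\tag{11}$$
Moreover, either $M=1$ or $M\sigma^{d-1}\to0$ as $\varepsilon\to0$.

Let $\Theta=\operatorname{diag}(\sigma,\dots,\sigma,\sigma^2)$. We can therefore choose points $c^1,\dots,c^M$ with a common last coordinate $c_*$ such that, with $T_jx=\Theta^{-1}(x-c^j)$, the *patches* $\{x:|T_jx|\le1\}$ are disjoint and lie in $[1/(2J),1/J]^d$. On this cube, all $J$ weights in $w[x]$ are at least $1/(2J)$.

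Fix a smooth $\chi\ge0$ that is supported in the open unit ball and equals 1 on $|y|\le3/4$. Let $z=(o_1,\dots,o_M)$ consist of independent copies of $o$, and define
$$\phi_z(x)=\sigma^2\sum_j\chi(T_jx)\lambda_{o_j}(T_jx),\qquad f^0(x)=\sum_{j<d}x_j^2+\sqrt{\sigma^4+(x_d-c_*)^2},$$
$$f_z=C_1f^0+(\phi_z)_+.$$
On the patches, $\nabla^2f^0\succeq\frac13\sigma^2\Theta^{-2}$ and $\nabla^2\phi_z\succeq-C\sigma^2\Theta^{-2}$. Elsewhere $\phi_z=0$. For a large constant $C_1$, the function $f_z=\max\{C_1f^0,\ C_1f^0+\phi_z\}$ is therefore convex on $\mathbb R^d$. Near $X$ it is bounded by $C$ and $C$-Lipschitz.

Index the pairs $(j,l)$ by $i=1,\dots,N$. Then $\varepsilon^{-\beta}L^{-C}\le N\le C\varepsilon^{-2}$. Put
$$x^i=T_j^{-1}y^l,\qquad\rho_i(z)=L\varepsilon\,\varrho_l(o_j),\qquad\rho_\xi=\sum_i\xi_i\rho_i.$$
By independence and Lemma 6,
$$\mathbf E[\rho_\xi f_z(x)]=L\varepsilon\sigma^2\sum_{j,l}\xi_{jl}\,\psi_l(T_jx).\tag{12}$$

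Let $t=\sigma^2h/L=\sigma\sqrt\varepsilon$, and write $\delta_if=(f(x^i+te_d)-f(x^i))/t$. In the coordinates $T_jx$, the step $te_d$ becomes $(h/L)e_d$. For $\xi\in\{\pm1\}^N$, $\xi'\in\mathbb R^N$ and $x\in X$, we have
$$\mathbf E\rho_{\xi'}^2\le CL^2\varepsilon^2|\xi'|^2/h,\tag{13}$$
$$|\mathbf E[\rho_\xi f_z(x)]|\le C\varepsilon,\tag{14}$$
$$|\mathbf E[\rho_\xi\,\delta_if_z]-L\varepsilon\xi_i|\le C\varepsilon,\tag{15}$$
$$\mathbf E\,\Delta_{te_d}f_z(x^i)\le C\varepsilon.\tag{16}$$
Indeed, (13) follows from Lemma 6 and independence. Both (14) and (15) follow from (12), and the left side of (15) is in fact zero. In (16), the term $C_1f^0$ contributes at most $Ct^2/\sigma^2=C\varepsilon$. The kink contributes at most $\sigma^2h/L$, and only when $|\lambda_{o_j}(y^l)|\le h/L$. That event has probability at most $h/L$, and $\sigma^2h^2/L^2=\varepsilon$.

We next pass to finitely many $z$. Consider the bounded functions $\rho_i\rho_{i'}$, $\rho_if_z(x)$ and $f_z(x)$, where $x$ ranges over $\Lambda$ and the points $x^i$, $x^i\pm te_d$. By Hoeffding's inequality, there is a sample $Z$ of size at most $\varepsilon^{-C}$ on which all their averages are within $\varepsilon^{10}$ of their expectations. Write $\hat{\mathbf E}$ for the average over $Z$.

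Call $\xi\in\{\pm1\}^N$ *admissible* if $|\rho_\xi|\le1/2$ on $Z$. Lemma 6 and (11) give $\sum_i\rho_i(z)^2\le CL^{-2}$. A uniformly random $\xi$ thus fails to be admissible with probability at most $2|Z|e^{-cL^2}\le1/2$.

Since $N\le C\varepsilon^{-2}$ and $t\ge\varepsilon$, the bounds (13)–(16) also hold for $\hat{\mathbf E}$ and admissible $\xi$. For (14), we pass from $\Lambda$ to $X$ by Lipschitz continuity.

### C.3 The decision processes

Let $W_z\subset\mathbb R^J$ be the set of affine functions that support $f_z$ at a point of $X$. Choose a constant $c_0>0$ such that $c_0W_z\subset[-1/2,1/2]^J$ for all $z$. For each $z\in Z$, we build a deterministic tree whose returns approximate $c_0W_z$.

Let $q=\lceil1/\gamma\rceil$. Partition $[-1/2,1/2]^J$ repeatedly into $q^J$ equal subcubes, until the side is at most $\varepsilon$. The states at depth $k$ are the cubes of side $q^{-k}$ that meet $c_0W_z$. Label the top cube by $0$, and label every other cube by a point of $c_0W_z$ inside it.

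An action moves from a cube at depth $k$ to one of its children. Its reward is $\gamma^{-k}$ times the child's label minus the parent's label, and has norm at most $(\gamma q)^{-k}\le1$. Leaves lead to an absorbing state, with reward zero from then on. Surplus actions duplicate existing ones.

The discounted rewards along a path telescope to the label of its leaf. Hence every policy obtains from the top of the tree a return $c_0w$, where $\|w\|\le C$ and $w[\cdot]\le f_z$ on $\mathbb R^d$. For each $x\in X$, some policy obtains $w[x]\ge f_z(x)-C\varepsilon$.

The trees and the absorbing state use at most $\varepsilon^{-C}\le n/2$ states. Call the other states *roots*, and assign an admissible vector $\xi$ to each root. At a root, every action gives reward zero and leads to tree $z$ with probability
$$\frac{1+\rho_\xi(z)}{2|Z|}.$$
The remaining probability goes to the absorbing state. The rewards do not depend on the assignment.

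Measure returns and thresholds at the roots in units of the constant $\gamma c_0/2$. A policy started at a root then has the return
$$V=\hat{\mathbf E}[(1+\rho_\xi)w_z],\tag{17}$$
where $c_0w_z$ is its conditional return in tree $z$. Even for a history-dependent policy, $w_z$ depends only on the policy and the root, and not on the assignment.

### C.4 What a table reveals

For each $i$, let $b^i$ be the average over $Z$ of affine functions supporting $f_z$ at $x^i$. Thus $b^i[x]\le\hat{\mathbf E}f_z(x)$, with equality at $x^i$. By (14), the Lagrangian value at a root is at least $b^i[x]-C\varepsilon$ on $X$. By (2), there is a constant $C_2$ such that the thresholds $b^i-C_2\varepsilon$ are feasible for every admissible $\xi$.

Fix a table and a root, and query these thresholds. Call an admissible $\xi$ *consistent* if, for every $i$, the return (17) of the decoded policy satisfies
$$V\ge b^i-C_3\varepsilon.\tag{18}$$
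For a suitable constant $C_3$, the true vector of the root is consistent whenever the table is $\varepsilon$-feasible. We show that at most $2^{0.9N}$ vectors are consistent.

Let $\xi$ be consistent, fix $i$, and put $a_z=f_z(x^i)-w_z[x^i]\ge0$. By (14) and admissibility,
$$V[x^i]\le b^i[x^i]+C\varepsilon-\tfrac12\hat{\mathbf E}a_z.$$
Together with (18), this gives $\hat{\mathbf E}a_z\le C\varepsilon$. Since all weights at $x^i$ are at least $1/(2J)$, it also gives
$$\|V-b^i\|\le C\varepsilon.\tag{19}$$

Define $u_i(z)=\partial_dw_z-\delta_if_z$. Comparing $w_z$ with $f_z$ at the points $x^i\pm te_d$ shows that
$$t\,|u_i(z)|\le\Delta_{te_d}f_z(x^i)+a_z.$$
By (16), $\hat{\mathbf E}|u_i|\le C\varepsilon/t=Ch/L$. As $|u_i|\le C$, we get $\hat{\mathbf E}u_i^2\le Ch/L$.

Define an $N\times N$ matrix $R$ by $(R\xi')_i=\hat{\mathbf E}[u_i\rho_{\xi'}]/(L\varepsilon)$. It depends only on the table and the root. By (13) and the Cauchy–Schwarz inequality, each of its rows has Euclidean norm at most $C/\sqrt L$.

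Taking slopes in (17) gives
$$\partial_dV=\hat{\mathbf E}\,\partial_dw_z+\hat{\mathbf E}[\rho_\xi\,\delta_if_z]+\hat{\mathbf E}[\rho_\xi u_i].$$
Put $\nu_i=(\partial_db^i-\hat{\mathbf E}\,\partial_dw_z)/(L\varepsilon)$, which also depends only on the table and the root. By (15) and (19), every consistent $\xi$ satisfies
$$\|\xi+R\xi-\nu\|\le C/L.\tag{20}$$

### C.5 Counting

The squared Frobenius norm of $R$ is at most $CN/L$. By the singular value decomposition, $R=R_1+R_2$, where $R_1$ has rank $k\le CN/L$ and $R_2$ has operator norm at most $1/8$. By (20), each consistent $\xi$ is within Euclidean distance $\sqrt N/4$ of the affine space $\nu+\operatorname{range}R_1$.

The projections of all sign vectors onto this space lie in a ball of radius $\sqrt N$. This ball is covered by $9^k$ balls of radius $\sqrt N/4$. Each consistent $\xi$ is thus within $\sqrt N/2$ of one of $9^k$ points, and so it differs from the sign pattern of that point in at most $N/4$ coordinates. The number of consistent vectors is at most
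$$9^k\sum_{l\le N/4}\binom Nl\le9^{CN/L}\,2^{0.82N}\le2^{0.9N}.$$

With $n_0\ge n/2$ roots, there are at least $2^{(N-1)n_0}$ assignments. One table is $\varepsilon$-feasible for at most $2^{0.9Nn_0}$ of them. Therefore
$$B\ge n_0(0.1N-1)\ge n\varepsilon^{-\beta}L^{-C}.$$

Finally, modify every transition so that with probability $\varepsilon$ the next state is uniform. All transition probabilities become positive, and the return of every policy changes by $O(\varepsilon)$. After increasing $C_2$ and $C_3$, the queries remain feasible, and an $\varepsilon$-feasible table for the modified process satisfies (18) in the original one. The same count applies. ∎

## Appendix D. Proof of Theorem 3

The learner runs $T$ rounds of set-valued value iteration, in the manner of White (1982) and Barrett and Narayanan (2008), and compresses each backup.

After round $k$, its stored data determine a finite set $W_k(s)\subset[-H,H]^J$ for every state. Each vector in this set labels a $k$-step policy from $s$. The sets are recomputed from the data when needed. Initially $W_0(s)=\{0\}$. For $y\in\Lambda$, let $w^y(s)$ maximize $w[y]$ over $W_k(s)$, with a fixed rule for ties.

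**One backup.** In round $k+1$, the learner treats the pairs $z$ one at a time. It draws $\lceil\varepsilon^{-2}\rceil$ fresh next states, with empirical distribution $p$. Write $pw^y=\sum_ip_iw^y(i)$. Condition on the earlier rounds, and apply Hoeffding's inequality and a union bound. With probability at least $1-\varepsilon$,
$$\|pw^y-Pw^y(z)\|\lesssim\varepsilon\tag{21}$$
for all rounds, all pairs and all $y\in\Lambda$. Assume this from now on.

The learner replaces the batch by $\tilde O(\varepsilon^{-\beta})$ bits. These bits determine a set $\Lambda_z\subset\Lambda$ and vectors $\mu_z(y)$ such that
$$\|\mu_z(y)-pw^y\|\lesssim\varepsilon\quad\text{for }y\in\Lambda_z,\tag{22}$$
$$\max_{y\in\Lambda_z}(pw^y)[x]\ge(pw^x)[x]-\tilde O(\varepsilon)\quad\text{for }x\in\Lambda.\tag{23}$$

For $d\ge5$, it keeps the batch and takes $\Lambda_z=\Lambda$.

For $d\le4$, it applies Lemma 3 with $K_i=\operatorname{conv}W_k(i)$. It stores $R$ and the rounded vectors $\mu_z(y)\approx pw^y$ for $y\in R$. For $d\le3$, alternative (A) shows that $\Lambda_z=R$ suffices.

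For $d=4$, it also stores a sample of size $\lceil\eta/\varepsilon^2\rceil$ from $p$, with empirical distribution $\hat p$. As in Appendix B.3, the sample can be chosen so that, for all $x,y\in\Lambda$, it estimates $D(w^x,w^y)$ to within $\tilde O(\eta)$ and
$$\|(\hat p-p)(w^x-w^y)\|\lesssim\varepsilon\big(1+D(w^x,w^y)/\eta\big).$$
Let $\Lambda_z$ consist of $R$ and all $x\in\Lambda$ whose estimated distance to some $y\in R$ is below a cutoff of size $\tilde O(\eta)$. For such $x\notin R$, put
$$\mu_z(x)=\mu_z(y)+\hat p(w^x-w^y).$$
Then (22) holds. Since $\ell_x(w^x)=0$, the cutoff can be chosen to include every $x$ that falls under (B). Every other $x$ falls under (A). This proves (23).

**The new sets.** For each action $a$ and each $y\in\Lambda_{(s,a)}$, put the vector $r(s,a)+\gamma\mu_{(s,a)}(y)$ into $W_{k+1}(s)$, using the rounded reward and clipping to $[-H,H]^J$. Its policy plays $a$ and then, from the next state $s'$, follows the policy labeled $w^y(s')$.

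Let $\delta_k$ be the largest distance between a label in $W_k$ and the true $k$-step return of its policy. By (21) and (22), $\delta_{k+1}\le\gamma\delta_k+\tilde O(\varepsilon)$, and this bound holds before clipping as well. Hence $\delta_k\lesssim\varepsilon$ for all $k$, and clipping moves a label by $\tilde O(\varepsilon)$.

Let $\hat F_k(s,x)=\max_{w\in W_k(s)}w[x]$. By (21)–(23), for $x\in\Lambda$,
$$\hat F_{k+1}(s,x)\ge\max_a\Big(r(s,a)[x]+\gamma\sum_{s'}P(s,a,s')\hat F_k(s',x)\Big)-\tilde O(\varepsilon).$$
The Bellman operator is monotone and contracting. With Lipschitz continuity in $x$, this gives $\hat F_T(s,x)\ge F_s(x)-\tilde O(\varepsilon)$ on $X$.

**Decoding.** Given $(s,b)$, choose $w\in\operatorname{conv}W_T(s)$ to maximize $\min_j(w_j-b_j)$. By the minimax theorem and (2), the maximum is
$$\min_{x\in X}\big(\hat F_T(s,x)-b[x]\big)\ge v(s,b)-\tilde O(\varepsilon).$$
Draw a label from $W_T(s)$ with mean $w$, follow its policy for $T$ steps, and act arbitrarily afterwards. The return is within $\delta_T+\varepsilon$ of $w$.

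The learner makes $nmT\lceil\varepsilon^{-2}\rceil$ calls. It holds $\tilde O(nm\varepsilon^{-\beta})$ bits of compressed data and one batch of $\tilde O(\varepsilon^{-2})$ bits. ∎
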